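# How Many Operational Channels Does Attack-Free Fair Exchange Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimistic fair exchange among n agents, where the trusted third party (TTP) must answer every request, notify all agents, and never reverse a decision. Chatterjee and Raman gave a two-party protocol of this kind in which both agents may abort. It assumes operational (bounded-delay) channels to the TTP, and a TTP who does not deviate. We determine which agents need an operational channel, for every strongly connected exchange and every nonempty set of agents allowed to abort. Our protocols are deterministic, with arbitrary messages, ideal signatures and unreliable channels between agents. An attack is a deviation that harms a participant while every deviator meets her own objective. We show that:

(a) for transferable items, an attack-free protocol exists exactly when a closure condition holds, so that n signers who may all abort need exactly n−1 operational channels;

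(b) for private items, whose delivery cannot be demonstrated to others, it exists exactly when the exchange digraph has a *safe ordering* of its arcs, which is NP-complete to decide;

(c) for private items, one operational channel suffices on every Eulerian digraph, and ⌈n/2⌉ always suffice, which is tight for even n; and

(d) if the TTP, assumed honest in (a)–(c), may join an attack, then operational channels do not help and at most one agent can be allowed to abort.

## 1 Introduction

**Optimistic fair exchange.** Several agents wish to trade items, such as signatures on a contract. No agent wants to part with anything unless she obtains everything she expects. In an *optimistic* protocol the agents trade directly and turn to a TTP only when something goes wrong. The TTP then either *resolves* the exchange, by supplying the items, or *aborts* it, by issuing abort tokens.

**Attack-free protocols.** Chatterjee and Raman [6] treat the design of two-party protocols as a synthesis problem. Two features of their formulation matter here. First, the TTP has an objective of her own: she must respond to a request, give both agents the same outcome, and never issue both a token and a signature. Second, a deviation counts as an attack only if all the deviators satisfy their own objectives.

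In the existing protocols that they analyze, only the originator may abort. They construct a *symmetric* protocol, in which both agents may abort, under two provisos: the channels to the TTP are operational, and the TTP does not deviate. They show that their protocol needs these provisos, and they note that the first may be impractical.

**The question.** Does every symmetric protocol need the provisos? More generally, given who owes what to whom and who may abort, which agents must have an operational channel?

An agent without such a channel can never be sure that the exchange has not been aborted behind her back. It seems that she must therefore collect all her items before she sends any, so that every cycle of the exchange needs a protected agent. This is correct against arbitrary deviations, but false for the attacks of [6]. Let three agents owe each other private items, let only agent 1 be allowed to abort, and let the items travel in the order

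1→2, 2→3, 3→1, 1→3, 3→2, 2→1.

Agent 1 sends first and is paid last. If she aborts in secret, she gives up the help of the TTP and depends on the others to finish. She is in effect their hostage. We determine exactly how far this can replace operational channels.

**Our contributions.** The following results hold for optimistic protocols and strongly connected exchanges, in the model of Sections 2 and 3. The TTP is honest except in item 4.

1. If fairness is also required against arbitrary deviations, the condition is that a certain set of agents meets every cycle (Theorem 1). This is our baseline.
2. For transferable items, attack-free protocols are characterized by a closure condition that can be checked in linear time (Theorem 2).
3. For private items, they are characterized by safe orderings (Theorem 3). With one aborting agent and no operational channel, the condition is that the items can be ordered so that *every other agent receives first and sends last*.
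4. If the TTP may deviate, operational channels do not help, and no symmetric protocol exists (Theorem 4). Thus, already for two agents in our model, symmetry requires both an honest TTP and at least one operational channel.
5. We count the channels that symmetry needs (Theorem 5). When every agent owes every other agent a private item, one channel suffices, whereas the baseline requires n−1. For general private exchanges the minimum is at most ⌈n/2⌉, and it is NP-hard to tell whether it is 1 or at least n^(1−ε) (Theorem 6).
6. We give a private exchange with six agents for which the assume-guarantee conditions, with the TTP fixed, can be met, although no attack-free protocol exists (Example 1).

The analysis of [6] restricts a fixed list of messages. Our impossibility results allow any number of rounds and any signed messages.

**Related works.** The asynchronous multi-party signing protocols of Garay and MacKenzie [8], Baum-Waidner and Waidner [3], and Mauw and Radomirović [13] need no operational channels. They let the TTP overturn an abort, which the objective of [6] forbids. Kılınç and Küpçü [12] handle arbitrary exchange topologies using deadlines for reaching the TTP. Garbinato and Rickebusch [9] characterize fair exchange by the position of trusted processes in the communication network. Networks in which only some links are synchronous are studied for consensus in [10]. Brice et al. [4] capture the same kind of rational attack by strong secure equilibria, and give decision procedures for a given finite game.

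The closest structural result is due to Herlihy [11], who models cross-chain swaps by strongly connected digraphs. He shows that the leaders of a hashed-timelock protocol must form a feedback vertex set. We use his digraph model, and Theorem 1 adapts his waits-for argument. Chan, Chrobak and Lesani [5] characterize swaps with general preferences. Both papers require safety against arbitrary deviations, so the hostage effect does not arise there.

Hostages are a classical device in economics [14]. Our use of the last arc at each vertex follows the last-exit trees of Euler tours [1]. Our hardness reduction is in the style of Thomassen's proof for arc-disjoint in- and out-branchings, reported in [2]. We know of no earlier characterization of the channels that attack-free exchange needs.

## 2 Exchange Protocols

**Exchanges.** An *exchange* consists of a set A of n ≥ 2 agents and a set of m items. An item x has an owner o(x) and a nonempty set W(x) ⊆ A∖{o(x)} of recipients. The digraph D has an arc o(x)→w for every item x and every w ∈ W(x). Parallel arcs are allowed. We always assume that D is strongly connected. We consider two kinds of exchange.

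- In a *transferable* exchange, an agent who owns or has received an item can send it to any other agent. Ordinary signatures are of this kind. In *contract signing*, each agent owns one item, and its recipients are all the other agents.
- In a *private* exchange, each item has one recipient, and the only way for an agent to send it is from its owner to that recipient. This models a delivery that leaves no evidence for third parties. We identify private items with the arcs of D.

Two subsets of A are also given: a nonempty set I of agents who may abort, and a set S of agents with operational channels. The *symmetric* case is I = A. We write

K_j = S ∪ {j} for j ∈ I, and K* = ⋂_{j∈I} K_j.

Thus K* = S ∪ I if |I| = 1, and K* = S otherwise.

**Messages.** The participants are the agents and the TTP. A message is an item, the abort token, or a *term*. Terms are built from arbitrary strings by pairing and signing, and they do not contain items. A participant *holds* the subterms of the terms she has sent or received. She can use a term signed by someone else only if she holds it.

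The *promise* of v is the string "promise" signed by v. The *abort request* of j ∈ I is the string "abort" signed by j. The TTP can send an item x to its recipients exactly when she holds the promise of o(x). Only the TTP can send the token, and she can do so exactly when she holds an abort request. These limits also bind participants who deviate.

**Channels.** Time proceeds in rounds 0, 1, 2, …, known to everyone. In each round a participant first receives and then sends finitely many messages. A message is delivered in a later round, with the name of its sender, or not at all.

As in [6], channels between agents are *unreliable*: they may delay or lose any message. Channels to and from the TTP are *resilient*: every message eventually arrives. Those between the TTP and the agents in S are *operational*: every message arrives within a known number Δ of rounds.

**Protocols.** The *history* of a participant lists what she has sent and received in each round so far. A *protocol* determines the messages of each participant from her history. It is *optimistic* if it has a run in which everyone follows it, every item reaches all its recipients, and no message is sent to or by the TTP.

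For an optimistic protocol we fix such a run ρ. We write σ(x) for the first round of ρ in which x is sent. This first sender is necessarily the owner of x.

## 3 LTL Specifications and Attacks

**Specification for the agents.** We use three monotonic predicates for an agent v:

- PAID_v holds once v has received every item of which she is a recipient.
- SPENT_v holds once another agent has received an item owned by v.
- AB_v holds once v has received the token.

Her objective is

φ_v = ◇PAID_v ∨ (◇AB_v ∧ □¬SPENT_v).

We say that v *is paid*, or *has spent*, in a run if the corresponding predicate eventually holds.

**Specification for the TTP.** The predicate REQ holds once the TTP holds an abort request or all n promises. TOK holds once she has sent the token to some agent, and TOK* once she has sent it to all agents. ITM holds once she has sent some item, and ITM* once she has sent every item to all its recipients. Her objective φ_TTP is the conjunction of

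- □(REQ → ◇(TOK ∨ ITM)),
- □(TOK → (◇TOK* ∧ □¬ITM)), and
- □(ITM → (◇ITM* ∧ □¬TOK)).

These objectives follow [6], with two simplifications. We omit the clauses about a designated first message, since we fix no list of messages. We also omit the agents' clause against receiving both a token and an item from the TTP, since φ_TTP excludes this.

**An attack model.** For a set Y of participants, a *Y-run* is a run, with any permitted behavior of the channels, in which everyone outside Y follows the protocol. The participants outside Y are *honest*. A *Y-attack* is a Y-run that satisfies the objectives of all members of Y and violates the objective of an honest participant. A protocol is

- *attack-free* if it has no Y-attack for any Y ⊆ A;
- *fully attack-free* if it has no Y-attack for any Y ⊆ A ∪ {TTP};
- *unconditionally fair* if, in every Y-run with Y ⊆ A, each honest agent who has spent is paid.

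The first notion is the one that [6] establishes for its symmetric protocol. The second is the general definition of [6].

## 4 Existence of Attack-Free Protocols

We first prove one lemma that underlies all our attacks, and one that underlies all our protocols. We then derive the characterizations.

### 4.1 Forcing an Abort

Call a run prefix *quiet* if no message is sent to or by the TTP in it.

**Lemma 1.** *Let P be an optimistic, attack-free protocol, let j ∈ I, and let H ⊆ A∖{j}. Consider a quiet prefix, ending with round τ, in which the agents of H follow P. Suppose that either*

1. *H ∩ S = ∅ and Y = A∖H, or*
2. *Y = (A∖H) ∪ {TTP}.*

*Then the prefix extends to a Y-run in which φ_TTP holds, every agent receives the token, and the TTP sends no item. In this extension we may freely choose the deliveries between agents, and the messages that agents outside H send to other agents.*

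*Proof.* In both cases j sends her abort request in round τ+1, and it arrives in round τ+2. The agents outside H send nothing else to the TTP.

*Case 1.* We first observe that φ_TTP holds in every run in which the TTP follows P. Given such a run, let each owner also send her items to their recipients, and deliver them. The history of the TTP is unchanged, and all agents are paid. If φ_TTP failed, this would be an A-attack.

Silence during the prefix agrees with P for the TTP, since her history is the same as in ρ. Suppose that the request of j is the only message she ever receives. Then she holds no promise, so φ_TTP forces her to send a token by some round d.

In our extension, delay all messages from H to the TTP until after round d. This is permitted because H ∩ S = ∅. The TTP then sends a token by round d. Since φ_TTP holds, she sends the token to everyone and never sends an item.

*Case 2.* The TTP answers the request by sending the token to all agents, and sends nothing else. ∎

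### 4.2 The Protocol of a Schedule

A *schedule* is an ordering π = (x_1, …, x_m) of the items. The *audience* of a private item is its recipient. The audience of a transferable item consists of all agents other than its owner.

**Protocol P(π).**

1. *Round 0.* Every agent sends her promise to all other agents.
2. *Round 1.* Every agent who holds all n promises sends ok_0 to all other agents.
3. *Round 2t, for 1 ≤ t ≤ m.* If the owner of x_t has sent ok_{t−1} and has received it from all other agents, she sends x_t to its audience.
4. *Round 2t+1, for 1 ≤ t ≤ m.* Every agent who has sent ok_{t−1} sends ok_t to all other agents, unless she is in the audience of x_t and has not received it.
5. *Round 2m+2.* An agent who is not yet paid sends all n promises to the TTP if she holds them. If she does not hold them and belongs to I, she sends her abort request.
6. *Polls.* An agent of S answers a poll from the TTP at once, with all the promises she holds.
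7. *The TTP.* In the first round θ in which REQ holds, she polls S. In round θ+2Δ, if she holds all promises, she sends every item to its recipients. Otherwise she sends the token to all agents. She sends nothing else.

If messages between agents take one round and everyone is honest, then all agents are paid by round 2m+1. Hence P(π) is optimistic. An honest TTP satisfies φ_TTP in every run. Steps 2–4 give the following *ordering property*.

**(O)** When an honest agent sends x_t, every honest agent has held all promises since round 1, and has received every x_i with i < t whose audience contains her.

**Lemma 2.** *Consider a Y-run of P(π) in which either the TTP is honest, or S = ∅ and φ_TTP holds. Let v be an honest agent who is not paid. Then the TTP sends no item, and the following assertions hold.*

1. *If v has spent, then K_j ⊆ Y for some j ∈ I.*
2. *If all agents in Y satisfy their objectives, then v receives the token.*

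*Proof.* In either case φ_TTP holds. If the TTP sent one item, she would send them all, and v would be paid. So she sends none, and if REQ ever holds then everyone receives the token.

For assertion 1, v must have sent an item herself. By (O), all honest agents have held all promises since round 1. So v sends the promises in step 5, REQ eventually holds, and the TTP sends the token. She therefore holds the abort request of some j ∈ I. No honest agent signs an abort request in this run, so j ∈ Y.

Suppose that some s ∈ S is honest. Then S ≠ ∅, so the TTP is honest. Her poll reaches s by round θ+Δ, and not before round 1. The answer brings her all promises by round θ+2Δ, so she sends the items. This is a contradiction, and hence S ⊆ Y.

For assertion 2, suppose that REQ never holds. Then no token is sent. Moreover, v lacks a promise in round 2m+2, so by (O) no honest agent sends an item.

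- *Case 1. Y contains an agent.* By strong connectivity, some arc leads from an honest agent to an agent in Y. The latter is not paid and has no token, contrary to the hypothesis.
- *Case 2. All agents are honest.* Then nobody is paid. Every member of I sends the promises or her abort request in step 5, so REQ eventually holds, a contradiction. ∎

We use the lemma through the following consequence, under the same hypothesis on the TTP.

**(V)** In a Y-attack on P(π), some honest agent has spent and is not paid, the TTP sends no item, and K_j ⊆ Y for some j ∈ I.

Indeed, the violated objective belongs to an honest agent. She is not paid, and she receives the token by assertion 2. So she has spent, and assertion 1 applies.

### 4.3 Unconditional Fairness

**Theorem 1 (The baseline).** *For either kind of exchange, there is an optimistic protocol that is both attack-free and unconditionally fair if and only if D − K\* is acyclic.*

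*Proof.* Suppose that such a protocol exists. For v ∉ K*, let τ_v be the first round of ρ in which v sends an item that she owns. We claim that v is paid by round τ_v.

Otherwise, follow ρ through round τ_v, then deliver that item, and deliver nothing else between agents. Choose j ∈ I with v ∉ K_j, and apply Lemma 1(1) with H = {v}. Then v has spent and is not paid, a contradiction.

By the claim, τ_u < τ_v for every arc u→v of D − K*. So this digraph is acyclic.

Conversely, let π list first the items owned by K*, and then the other items by owner, in a topological order of D − K*. By (O), an honest agent outside K* is paid before she sends an item. If the TTP sends an item, everyone is paid. By Lemma 2(1), an honest agent in K* who has spent is paid. So P(π) is unconditionally fair, and by (V) it is attack-free. ∎

### 4.4 Transferable Items

For K ⊆ A, let cl(K) be the smallest set C ⊇ K such that W(x) ⊆ C implies o(x) ∈ C for every item x. It can be computed in linear time by keeping, for each item, the number of its recipients not yet in C.

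**Theorem 2 (Transferable items).** *A transferable exchange has an optimistic, attack-free protocol if and only if cl(K\*) = A.*

*Proof.* Suppose that such a protocol exists. For v ∉ K*, let y_v be an item owned by v that maximizes σ, and let τ_v = σ(y_v). We claim that v is paid in ρ by round τ_v.

Otherwise, follow ρ through round τ_v. By then v has sent each of her items to some agent. Deliver these items, and deliver nothing more from any agent to v. The other agents now possess all the items between them, and they pass them around until each of them is paid. Choose j ∈ I with v ∉ K_j, and apply Lemma 1(1) with H = {v}. Then v has spent and is not paid, so we have an (A∖{v})-attack. This proves the claim.

By the claim, τ_v < τ_w for every w ∈ W(y_v)∖K*. If cl(K*) ≠ A, choose v ∉ cl(K*) with τ_v largest. Then W(y_v) ⊆ cl(K*), so v ∈ cl(K*), a contradiction.

Conversely, let cl(K*) = A. List A∖K* as v_1, …, v_k, with items y_i owned by v_i, such that

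W(y_i) ⊆ K* ∪ {v_1, …, v_{i−1}}.

Let π begin with the items owned by K* and end with y_k, …, y_1. The remaining items go in between.

Consider a Y-attack on P(π) with Y ⊆ A. By (V), some honest agent v has sent an item and is not paid, the TTP sends no item, and K* ⊆ Y. In particular v ∉ K*. By (O), v has received all items owned by K*. So every member of K* has spent and, since she satisfies her objective, is paid.

We show by induction on i that v_i is paid. The recipients of y_i are paid, so v_i has sent y_i and has spent. If v_i ∈ Y, her objective implies that she is paid. If v_i is honest, she is paid by (O), because every item of which she is a recipient precedes y_i. Hence all agents are paid, including v, a contradiction. ∎

### 4.5 Private Items

In the last proof, each honest agent saw for herself that the members of K* had spent. With private items she sees only her own deliveries, and must reason through other agents who may lie.

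**Safe schedules.** Fix a schedule and a *cut* t ∈ {0, …, m}. The arcs x_1, …, x_t are *past*, and the others are *future*. An agent is *exposed* if she has a past outgoing arc and a future incoming arc.

For K ⊆ A, a *K-split* at the cut t is a partition (H, Y_0, Y_1) of A, where Y_0 and Y_1 may be empty, such that

1. H is disjoint from K and contains an exposed agent;
2. no past arc leaves Y_0; and
3. no future arc enters Y_1.

The schedule is *K-safe* if there is no K-split at any cut. A K-safe schedule is also safe for every superset of K.

In the corresponding attack, the agents of Y_0 only pretend to trade and keep their items, while the agents of Y_1 are paid in full.

**Theorem 3 (Private items).** *A private exchange has an optimistic, attack-free protocol if and only if there is a schedule that is K_j-safe for all j ∈ I simultaneously. For any such schedule π, the protocol P(π) is attack-free.*

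*Proof.* Suppose that such a protocol exists. Order the items by σ, breaking ties arbitrarily. Assume that (H, Y_0, Y_1) is a K_j-split at a cut t, for some j ∈ I. Since someone is exposed, t ≥ 1. Let τ = σ(x_t).

Replay ρ through round τ, except that the agents of Y_0 send no items. Consider an item owned in Y_0 that is delivered in ρ by round τ. It was first sent before round τ, so it is past, and its recipient lies in Y_0. Thus no agent outside Y_0 sees a difference. The agents of Y_0 receive the same terms as in ρ, so they can send the same terms. We have obtained a quiet prefix in which the agents of H follow the protocol.

Extend it by Lemma 1(1). Let the agents of Y_0 continue to send no items. Between agents, deliver only the following items, where they have not arrived already:

- every past item owned outside Y_0, which was sent by round τ;
- every future item with recipient in Y_1, whose owner lies in Y_1 and sends it now.

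The agents of Y_1 are paid, since no past arc leads to them from Y_0. The agents of Y_0 receive the token and have not spent. An exposed agent v ∈ H has spent. Her future incoming items were not sent before round τ, so they had not arrived by round τ, and they are not delivered later. So v is not paid, and we have an attack. Hence the schedule is K_j-safe for every j ∈ I.

Conversely, let π be any schedule and consider a Y-attack on P(π) with Y ⊆ A. We construct a split. By (V), some honest agent v has spent and is not paid, the TTP sends no item, and K_j ⊆ Y for some j ∈ I.

Let H be the set of honest agents, Y_1 the set of paid agents in Y, and Y_0 the set of the other agents in Y. No agent of Y_0 has spent, because each satisfies her objective. Let t be the largest index such that x_t has an honest owner and is delivered. It exists because v has spent. By (O) and the choice of t, every past item with an honest recipient is delivered. We check the three conditions at the cut t.

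1. The set H is disjoint from K_j. A delivered item of v is past, and an item that v lacks is future. So v is exposed.
2. A past arc leaving Y_0 ends in H or in Y_1. In both cases it is delivered, so its owner has spent, which is impossible.
3. A future arc entering Y_1 is delivered. So its owner is not in Y_0, and by the choice of t she is not in H. This is impossible.

Thus (H, Y_0, Y_1) is a K_j-split, and π is not K_j-safe. ∎

We next describe safety by walks. At a given cut, a *guarantee* for v ∉ K is a walk from v to v that starts with a future arc, ends with a past arc, and passes from a future arc to a past arc only at vertices of K. The following lemma is proved in the Appendix.

**Lemma 3 (Guarantees).** *A schedule is K-safe if and only if, at every cut, every exposed agent outside K has a guarantee. Hence K-safety can be tested in polynomial time.*

An agent *receives first and sends last* if the earliest arc incident to her is incoming and the latest is outgoing. A walk is *K-ascending* if, whenever two consecutive arcs meet at a vertex outside K, the second is later in the schedule.

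**Lemma 4.** *For every schedule, the following assertions hold.*

1. *If it is K-safe, then every agent outside K receives first and sends last. In particular, the owner of x_1 lies in K.*
2. *If r ∈ K and every arc lies on a K-ascending walk from r to r, then it is K-safe.*
3. *If every agent other than r receives first and sends last, then every arc lies on a walk from r to r whose indices strictly increase and which meets r only at its ends.*

*Proof.* For assertion 1, let v ∉ K. If the earliest arc x_t at v is outgoing, then ({v}, A∖{v}, ∅) is a K-split at the cut t. If the latest arc x_t at v is incoming, then ({v}, ∅, A∖{v}) is a K-split at the cut t−1.

For assertion 2, let v ∉ K be exposed, with a future incoming arc e and a past outgoing arc f. The walk containing e continues from v to r, starting with an arc later than e, which is future. The walk containing f leads from r to v, arriving by an arc earlier than f, which is past. These two pieces, joined at r, form a guarantee. Now apply Lemma 3.

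For assertion 3, start from the given arc. Repeatedly append the latest arc at the current end vertex, until that vertex is r. Repeatedly prepend the earliest arc at the current start vertex, until that vertex is r. The indices are strictly monotone, so both processes terminate. ∎

**Corollary 1.** *A schedule is {r}-safe if and only if every agent other than r receives first and sends last. For I = {r} and S = ∅, a private exchange has an optimistic, attack-free protocol if and only if it has such a schedule.*

### 4.6 The Need for an Honest TTP

**Theorem 4 (A deviating TTP).** *For either kind of exchange and any S, an optimistic, fully attack-free protocol exists if and only if an optimistic, attack-free protocol exists with S replaced by ∅. This requires |I| = 1.*

*Proof.* The necessity proofs of Theorems 2 and 3 use S only when they invoke Lemma 1(1). For a fully attack-free protocol we invoke Lemma 1(2) instead. We obtain the conditions of those theorems for S = ∅, and hence a protocol for S = ∅.

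Conversely, suppose that these conditions hold, and take the protocol P(π) constructed for S = ∅. A TTP who joins an attack satisfies φ_TTP, so (V) holds for her attacks too. The sufficiency proofs use only (O), (V) and the objectives of the agents in Y. So they show that P(π) is fully attack-free. Making channels operational only removes runs.

Finally, let S = ∅ and |I| ≥ 2. For transferable items, cl(K*) = cl(∅) = ∅. For private items, the owner of x_1 would have to equal every j ∈ I, by Lemma 4(1). In both cases no protocol exists. ∎

## 5 Symmetric Protocols

Let ω be the least size of S for which an exchange has an optimistic, attack-free protocol with I = A.

For transferable items, Theorem 2 shows that ω is the least size of a set with closure A. In contract signing, a set has closure A exactly when it omits at most one agent. So ω = n−1.

For private items, a schedule is K_j-safe for all j ∈ A exactly when it is S-safe. If S ≠ ∅, this follows by taking j ∈ S. If S = ∅, neither condition can hold, by Lemma 4(1). So ω is the least size of a set S that has an S-safe schedule, and ω ≥ 1.

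An *out-branching* at r is a spanning tree directed away from r. An *in-branching* at r is a spanning tree directed towards r.

**Theorem 5 (The number of operational channels).** *For private exchanges, the following assertions hold.*

1. *If D is Eulerian, or has an out-branching and an in-branching at r that are arc-disjoint, then D has an {r}-safe schedule, and ω = 1. In the Eulerian case r is arbitrary.*
2. *We always have ω ≤ ⌈n/2⌉.*
3. *For every even n, some exchange has ω = n/2.*

*Proof.* For assertion 1, in the Eulerian case follow an Euler tour from r. In the other case, list the out-branching by increasing depth, then the arcs in neither branching, and then the in-branching by decreasing depth. In both cases Corollary 1 applies.

For assertion 2, build D from a single vertex r by an ear decomposition. Each ear is a path or cycle w_0, …, w_{k+1}, whose ends are old vertices and whose k ≥ 0 inner vertices are new. We maintain a set K, initially {r}, and a schedule that is the concatenation of two lists E and L, initially empty. The invariant is that

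- every arc lies on a K-ascending walk from r to r, and
- every vertex outside K has an incoming arc in E and an outgoing arc in L.

Given an ear, add its inner vertices of even index to K. Append the arcs w_{i−1}→w_i with i odd to E, and prepend those with i even to L. Each inner vertex of odd index is entered by an arc of E and left by an arc of L. So the second invariant is preserved, and the ear is K-ascending.

By the invariant, there is an old K-ascending walk from r to w_0, whose last arc lies in E if w_0 ∉ K. Likewise, there is one from w_{k+1} to r, whose first arc lies in L if w_{k+1} ∉ K. We take the empty walk when the end of the ear is r. All new arcs lie between the old lists E and L. So these two walks and the ear together form a K-ascending walk, and the first invariant is preserved.

The final schedule is K-safe by Lemma 4(2). Each ear adds ⌊k/2⌋ vertices to K, so |K| ≤ 1 + ⌊(n−1)/2⌋ = ⌈n/2⌉.

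For assertion 3, take agents a_i and b_i, with i modulo n/2, and arcs a_i→b_i, b_i→a_i and b_i→a_{i+1}. The arc a_i→b_i is the only arc out of a_i and the only arc into b_i. If neither agent were in S, Lemma 4(1) would place this arc both after and before b_i→a_i. So S meets each of the n/2 pairs. ∎

The complete digraph is Eulerian, so it needs one operational channel, whereas unconditional fairness needs n−1 by Theorem 1.

Assertion 1 has two further consequences. First, if every private item is divided into two installments, then every arc is doubled and the two branchings exist. So ω drops to 1 for every strongly connected exchange, while the condition of Theorem 1 is unchanged. Second, a recent preprint [15] shows that every 3-arc-strong digraph has an arc-disjoint out-branching and in-branching with prescribed roots. That result, which we use nowhere else, gives ω = 1 for these digraphs.

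In general, safe schedules are hard to find. The following theorem is proved in the Appendix.

**Theorem 6 (Complexity).** *For private exchanges, the following assertions hold.*

1. *Given D, S and I, deciding whether an optimistic, attack-free protocol exists is NP-complete. This holds already for |I| = 1 and S = ∅, and for I = A and |S| = 1.*
2. *For every fixed ε ∈ (0,1), it is NP-hard to distinguish ω = 1 from ω ≥ n^(1−ε).*

**Assume-guarantee conditions.** With the TTP fixed, the assume-guarantee conditions of [6] say that there is no Y-attack for Y = ∅, for Y = A, or for Y = A∖{w} with w ∈ A. For two agents these are all the coalitions. With more agents, the conditions can be satisfiable when no attack-free protocol exists.

**Example 1.** Let A = I = {p, q, u, v, a, b} and S = {p, q}. The items are private, and the schedule π is as follows.

| x_1 | x_2 | x_3 | x_4 | x_5 | x_6 | x_7 | x_8 | x_9 | x_10 | x_11 |
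|---|---|---|---|---|---|---|---|---|---|---|
| p→v | v→u | u→v | q→b | v→a | a→b | b→v | a→p | v→u | u→v | v→q |

We first show that P(π) meets the assume-guarantee conditions. By (V), it has no ∅-attack and no A-attack. By the proof of Theorem 3, an (A∖{w})-attack gives an S-split with H = {w}.

No such split exists if some cycle leaves w by a future arc and returns by a past arc. Indeed, the first arc of the cycle must enter Y_0. No arc leads from Y_0 to Y_1. So the last arc is a past arc leaving Y_0, which is impossible.

Outside S, only u and v are ever exposed. The agent u is exposed for 3 ≤ t ≤ 8, and has the cycle x_10, x_2. The agent v is exposed for 2 ≤ t ≤ 9. She has the cycle x_5, x_8, x_1 for t = 2, the cycle x_9, x_3 for 3 ≤ t ≤ 8, and the cycle x_11, x_4, x_7 for t = 9. So the conditions hold.

However, no schedule is S-safe. By Lemma 4(1) at a and b, such a schedule would have v→a before a→b, and a→b before b→v. At the cut just after v→a, the partition ({u, v}, {q, b}, {p, a}) would then be an S-split. By Theorem 3, every optimistic protocol for this exchange has an attack. ∎

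## 6 Conclusion

We have characterized the operational channels that optimistic, attack-free exchange needs when the TTP never reverses a decision. Against arbitrary deviations, the answer is a feedback vertex set. When attackers must meet their own objectives, an agent who has spent and is not yet paid can protect the others. The answer is then a closure condition for transferable items, and an ordering condition for private items.

Our characterizations concern protocols that never fail and networks in which all channels between agents are unreliable. We leave open the effect of a small probability of failure, and whether every 2-arc-strong private exchange has ω = 1.

## Appendix

**Proof of Lemma 3.** Fix a cut and an exposed agent v ∉ K. We show that v has no guarantee if and only if some K-split has v ∈ H.

Suppose that v has a guarantee and that (H, Y_0, Y_1) is such a split. We claim that the guarantee never visits Y_1, and that it is in Y_0 after each past arc. It starts outside Y_1, and a future arc cannot take it into Y_1. A past arc starts either directly after a past arc or at a vertex of K∖Y_1. In both cases it starts in Y_0, so it ends in Y_0. The claim follows by induction. Since the last arc is past, v ∈ Y_0, a contradiction.

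Now suppose that v has no guarantee. Call a nonempty walk from v *legal* if it starts with a future arc and passes from future to past only at vertices of K. Define the following sets.

- F consists of v and the ends of all legal walks.
- Y_0 consists of K ∩ F and the ends of the legal walks whose last arc is past.
- H = F∖Y_0 and Y_1 = A∖F.

Then H ∩ K = ∅. Also v ∈ H, since v ∉ K and v has no guarantee. A future arc starting in F begins or extends a legal walk, so no future arc enters Y_1. A past arc starting in Y_0 extends a legal walk, so it ends in Y_0. Thus we have a K-split.

The existence of a guarantee is a reachability question on pairs consisting of a vertex and the type, past or future, of the last arc. This gives the polynomial-time test. ∎

**Proof of Theorem 6.** Membership in NP follows from Theorem 3 and Lemma 3. Both special cases in assertion 1 ask whether D has an {r}-safe schedule for a given vertex r. We show that this is NP-hard.

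We use the following result of [7]. Given a digraph G and distinct vertices s_1, t_1, s_2, t_2, it is NP-complete to decide whether there are arc-disjoint paths from s_1 to t_1 and from s_2 to t_2. We may assume that each t_i is reachable from s_i.

Form D from G by adding three vertices r, z and y, together with the arcs

r→s_1, t_1→z, z→y, y→s_2, t_2→r,

and the arcs z→v and v→y for every vertex v of G. The digraph D is strongly connected.

Suppose that G has the required paths Q_1 and Q_2. Consider the following two sets of arcs.

- The arcs r→s_1, t_1→z and z→y, the arcs of Q_1, and the arcs z→v for the vertices v of G outside Q_1.
- The arcs t_2→r, y→s_2 and z→s_1, the arcs of Q_2, and the arcs v→y for the vertices v of G outside Q_2.

The first is an out-branching at r, the second is an in-branching at r, and they are disjoint. By Theorem 5(1), D has an {r}-safe schedule.

Conversely, suppose that D has an {r}-safe schedule. By Lemma 4(1) and (3), the arc z→y lies on a walk from r to r that repeats no arc and meets r only at its ends. This walk visits z once, since z has only one incoming arc. It visits y once, since y has only one outgoing arc. So it consists of r→s_1, a walk in G from s_1 to t_1, the path t_1→z→y→s_2, a walk in G from s_2 to t_2, and t_2→r. The two walks in G are arc-disjoint and contain the required paths. This proves assertion 1.

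For assertion 2, let D have h vertices, and put N = h^⌈1/ε⌉. Take N copies of D and identify their vertices r. The resulting exchange has n ≤ Nh ≤ N^(1+ε) agents, so N ≥ n^(1−ε).

If D has an {r}-safe schedule, concatenate such schedules for the N copies. By Corollary 1 the result is {r}-safe, so ω = 1.

Otherwise, consider an S-safe schedule of the new exchange. Suppose that some copy contains no vertex of S other than possibly r. By Lemma 4(1) and Corollary 1, the restriction of the schedule to that copy is {r}-safe, a contradiction. So S contains a vertex other than r from every copy, and ω ≥ N ≥ n^(1−ε). ∎
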